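# Optimal Thompson Sampling for Arbitrary Reward Models and Risk Criteria, with Exact Distribution-Free Sharpe Ratio Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thompson sampling (TS) in stochastic multi-armed bandits whose arms are ranked by the Sharpe ratio (SR) or by another functional of the reward law. Existing optimality proofs for TS depend on the reward model, through a conjugate prior or a model-specific concentration inequality. We propose Dirichlet Band Thompson Sampling (`DBTS`), an anytime rule defined for every model and every upper semicontinuous criterion, and prove a finite-time bound in this generality. Its leading constant is exactly the smallest that a consistent policy can guarantee uniformly near the true environment. It equals the Burnetas–Katehakis constant whenever the latter's information number is lower semicontinuous. The main step uses the Brunn–Minkowski inequality to show that underestimating an optimal arm costs less than one round in expectation, whatever its law. For the SR, we deduce that no knowledge of the reward tails is needed. If the variances are finite and some mean is positive, `DBTS` pulls each suboptimal arm at the optimal logarithmic rate, which we give explicitly. With finite fourth moments, we also obtain the exact optimal constant for the regret of the regularized empirical SR of the reward stream.

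## I. Introduction

In the stochastic multi-armed bandit (MAB) problem, an agent samples repeatedly from $K$ unknown reward laws and tries to concentrate on the best one. Lai and Robbins [2] and Burnetas and Katehakis [3] showed that a consistent policy must pull an inferior arm about $\log n/\mathcal K$ times in $n$ rounds. Here $\mathcal K$ is the Kullback–Leibler (KL) divergence from that arm to the laws in the model that would make it the best.

When risk matters, arms are compared by a nonlinear criterion such as the SR. Shah, Khurshid and Ghatak [1] study TS for the empirical SR of the collected rewards. For Gaussian arms they give upper and lower bounds of order $\log n$, with different constants.

Their work raises three questions. What is the exact optimal regret? Can it be attained without a Gaussian model, which is a poor description of financial returns? And does every new model or criterion need its own sampler and its own proof?

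For the mean, the second question has a negative answer: logarithmic regret is impossible without prior knowledge of the tails [4]. We show that the SR behaves differently. A rare extreme reward can ruin a positive SR but can hardly improve it, and this one-sided stability is all that a suitable sampler needs. We prove this for every model and every criterion with that property, and then compute the optimal SR regret.

### A. Related Literature

*1) Risk-aware bandits.* Regret for the mean-variance of the reward stream was studied in [5], [6]. Cassel, Mannor and Zeevi [7] obtained $O(\log n)$ regret for a broad class of criteria, including the SR, under known concentration bounds. These works determine the order of the regret but not its optimal constant. Optimism over a band around the empirical distribution function appears in [8].

*2) Thompson sampling and Sharpe ratio.* TS is known to be asymptotically optimal in a number of specific models, including one-parameter exponential families [9] and Gaussian laws with suitable priors [10]. Samplers with Dirichlet weights are optimal for bounded rewards under the mean [11] and under conditional value-at-risk [12]. Chang and Tan [13] treat more general criteria on finite alphabets. Baudry, Suzuki and Honda [14] give sufficient conditions to be checked model by model, and a Dirichlet sampler for rewards with a known moment bound.

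The closest work on TS is by Chang [15]. It states optimality of Dirichlet sampling for continuous criteria, including the SR, with regret measured by a sum of gaps. The arms must have bounded densities and bounded support or sub-Gaussian tails. The sampler for the sub-Gaussian case only reweights the observed rewards, and it can lock onto a wrong arm. For example, take the criterion $\mu-\sigma^2/10$ and arms uniform on $[0,4]$ and $[1,2]$. The first arm is better, but it is never pulled again if its first reward is below $0.9$.

*3) General reward models.* Cowan and Katehakis [16] and Panda and Agrawal [17] prove optimality of confidence-bound policies in general models. Both assume a concentration inequality for the empirical information number.

Lower semicontinuity of that number is known to govern sequential testing [18], [19]. A recent preprint [20] relates attainability of the bandit bound for the mean to asymptotic e-values. Its nonasymptotic construction applies under joint weak lower semicontinuity in the inferior and the superior law. We therefore claim no novelty for the idea that semicontinuity is the relevant condition. Our results concern posterior sampling, general criteria and finite horizons. They also cover the SR, for which the analogous joint condition fails, because a tiny contamination of the best arm can drive its ratio to zero.

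### B. Contributions

- **A model-free analysis of TS:** We bound the suboptimal pulls of `DBTS` in finite time for every model and every upper semicontinuous criterion (Theorem 2). No density, moment, convexity or concentration assumption is made.
- **Exact optimality:** `DBTS` attains the local asymptotic minimax constant in every such model. It attains the Burnetas–Katehakis constant wherever the information number is lower semicontinuous (Theorem 3).
- **Distribution-free SR optimization:** We determine the optimal exploration rate over all laws with finite variance. Under fourth moments we determine the exact optimal constant for the regret defined in [1] (Theorems 1 and 4).
- **Limits:** Logarithmic exploration is impossible for the SR when no mean is positive. Without its band, the sampler can make polynomially many mistakes (Proposition 2).

## II. Problem Formulation

### A. The Environment

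Arm $i\in[K]$, $K\ge2$, produces i.i.d. real rewards with law $\nu_i$, independently of the other arms. The agent knows a *model* $\mathcal P$, a set of laws containing every $\nu_i$. We call $\nu=(\nu_1,\dots,\nu_K)$ the environment. A policy $\pi$ pulls arm $\pi(t)$ in round $t$, and $s_{i,n}$ counts the pulls of arm $i$ up to round $n$. The empirical law of the first $q$ rewards of arm $i$ is $\hat\nu_{i,q}$.

We write $F_Q$ for the distribution function of $Q$, $I(P,Q)$ for the KL divergence, and $d(P,Q)=\sup_x|F_P(x)-F_Q(x)|$ for the Kolmogorov distance.

### B. The Objective

Arms are ranked by a *criterion* $U:\mathcal P\to\mathbb R$, and $u^*=\max_iU(\nu_i)$. We take $\mathcal P$ and $U$ to be Borel, so that the indices defined below are universally measurable. Our only structural assumption is the following.

**Assumption 1.** $U$ is upper semicontinuous on $(\mathcal P,d)$.

Convergence in $d$ implies weak convergence, so weak upper semicontinuity suffices.

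**Definition 1.** Fix $\rho>0$, $L_0\ge0$ and $\gamma\in\{\frac12,1\}$, and let $\phi(v)=(L_0+\rho v)^\gamma$. The SR of a law $Q$ with mean $\mu(Q)$ and variance $\sigma^2(Q)$ is
$$\xi(Q)=\mu(Q)/\phi(\sigma^2(Q)).$$

The choice $\gamma=1$ is the ratio of [1]. The choice $\gamma=\frac12$, $L_0=0$, $\rho=1$ is the classical SR. We write $\mu_i,\sigma_i^2,\xi_i$ for the values of arm $i$. The set of all laws with $0<\sigma^2<\infty$ is denoted by $\mathcal P_2$.

### C. Consistency and Regret

**Definition 2.** A policy is *consistent* if $\mathbb E[s_{i,n}]=o(n^a)$ for every $a>0$, every $\nu\in\mathcal P^K$ and every arm with $U(\nu_i)<u^*$.

For general criteria we measure performance by the counts $\mathbb E[s_{i,n}]$, which determine any regret that is a sum of gaps. For the SR we also use the regret of [1].

**Definition 3.** Let $L_0>0$, and let $\bar\mu_n$ and $\bar\sigma_n^2$ be the empirical mean and variance of all $n$ collected rewards. The SR regret is
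$$\mathcal R_n(\pi)=n\Big(\max_i\xi_i-\mathbb E\big[\bar\mu_n/\phi(\bar\sigma_n^2)\big]\Big).$$

### D. Notations

Let $H_u=\{Q\in\mathcal P:U(Q)>u\}$. For any law $P$ on $\mathbb R$, in the model or not, define
$$\mathcal K(P,u)=\inf_{Q\in H_u}I(P,Q),\qquad \underline{\mathcal K}(P,u)=\lim_{\eta\downarrow0}\ \inf_{d(P',P)\le\eta}\mathcal K(P',u).$$
The first is the Burnetas–Katehakis information number, and the second is its lower semicontinuous envelope. Finite-time bounds use a smoothed version, in the spirit of universal hypothesis testing [21]:
$$\mathcal K^\varepsilon(P,u)=\inf\{I(P',Q'):\ d(P',P)\le\varepsilon,\ d(Q',Q)\le\varepsilon\text{ for some }Q\in H_u\}.$$
Lemma 4 in Appendix G shows that $\mathcal K^\varepsilon\uparrow\underline{\mathcal K}$ as $\varepsilon\downarrow0$. We use the conventions $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$. Constants denoted by $C$ may change from line to line.

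## III. Regret Decomposition

The SR regret is not a sum over rounds, so we first relate it to the pull counts. Suppose that arm 1 has the largest SR. For a probability vector $w$ let $f(w)=\xi_1-\xi(\sum_iw_i\nu_i)$. Put $\mathbf s_n=(s_{i,n})_i$ and $T_n=n-s_{1,n}$, and define
$$\Gamma_i=\frac{\mu_1-\mu_i+\xi_1\phi'(\sigma_1^2)\big(\sigma_i^2-\sigma_1^2+(\mu_i-\mu_1)^2\big)}{\phi(\sigma_1^2)}.\tag{1}$$

**Theorem 1.** *Let $L_0>0$. Suppose that all arms have finite fourth moments and that $\xi_1>\max(0,\xi_2,\dots,\xi_K)$. Then $\Gamma_i>0$ for $i\ge2$. There are constants $c,C>0$, independent of the policy and of $n$, such that*
$$\big|\mathcal R_n(\pi)-\mathbb E[nf(\mathbf s_n/n)]\big|\le C\Big(1+\sqrt{\mathbb E[T_n^2]/n}\Big),\tag{2}$$
$$nf(\mathbf s_n/n)\ge cT_n,\qquad\Big|nf(\mathbf s_n/n)-\sum_{i\ge2}\Gamma_is_{i,n}\Big|\le CT_n^2/n.\tag{3}$$

### A. Proof Sketch of Theorem 1

The first two empirical moments differ from those of the mixture $\sum_i(s_{i,n}/n)\nu_i$ by a martingale divided by $n$. The martingale has mean zero. Its first-order effect therefore comes only from the change in the gradient of the SR, which is $O(T_n/n)$. Appendix A gives the proof.

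**Remark 1.** For $\gamma=1$,
$$\Gamma_i=\frac{(\xi_1-\xi_i)(L_0+\rho\sigma_i^2)+\rho\xi_1(\mu_i-\mu_1)^2}{L_0+\rho\sigma_1^2}.$$
The second term is the cost of mixing rewards with different means. We do not use the bound $\mathbb V[s_{i,n}]\le n/2$ of [1, Lemma 1], which fails for a policy that commits to an arm according to its first reward.

## IV. The `DBTS` Algorithm

### A. The Posterior Band

Suppose that an arm has produced $q$ rewards, and let $N(x)$ be the number of them that are at most $x$. Draw $q$ independent uniform variables on $[0,1]$ and sort them as $W_1\le\dots\le W_q$. Set $W_0=0$ and $W_{q+1}=1$. The $q+1$ spacings of $W$ are Dirichlet$(1,\dots,1)$ weights. Define
$$B=\{Q:\ W_{N(x)}-r_q\le F_Q(x)\le W_{N(x)+1}+r_q\ \text{ for all }x\},\qquad r_q=3\sqrt{\frac{6\log(2q)}{q}}.\tag{4}$$

With $r_q=0$, the set $B$ is a draw from the nonparametric posterior of Hill [22], also used in fiducial inference [23]. That posterior assigns Dirichlet masses to the gaps between observations and leaves their positions free. The radius $r_q$ depends only on the arm's own sample size. It contains no $\log t$ term, so exploration at large times comes entirely from the random draw.

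### B. The Sampling Rule

> **Algorithm 1: `DBTS`$(\mathcal P,U)$**
>
> Pull each arm once. In each round $t>K$:
> 1. For each arm $i$, draw a fresh band $B_{i,t}$ by (4) from its $s_{i,t-1}$ rewards.
> 2. Set $\theta_{i,t}=\sup\{U(Q):Q\in\mathcal P\cap B_{i,t}\}$, with $\sup\emptyset=-\infty$.
> 3. Pull an arm with the largest $\theta_{i,t}$. Break ties in favor of more pulls, and then of the smaller label.

Thus `DBTS` is posterior sampling followed by an optimistic choice within the sampled band.

### C. Behavior Across Models

- **Bounded rewards.** For the mean on $[0,1]$ and $r_q=0$, the maximizer puts the last Dirichlet weight at $1$. This is the sampler of [11].
- **The Sharpe ratio.** We take $\mathcal P=\mathcal P_2$ and $U=\max(\xi,0)$. Clip both edges of (4) to $[0,1]$. Let $Q_z$ follow the lower edge on $(-\infty,z)$ and the upper edge on $[z,\infty)$. This law trims both tails of the reweighted sample and puts the freed mass at $z$. It minimizes $\mathbb E_Q(X-z)^2$ over the band. By (13) below, the index is therefore $\sup_{z>0}U(Q_z)$, with point masses read as limits. Between consecutive observations, the mean of $Q_z$ is affine in $z$ and its variance is quadratic. The index thus takes $O(q)$ operations once the rewards are sorted.

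## V. Regret Analysis for Arbitrary Models

An analysis of TS must control two errors. The first is that an optimal arm with unlucky data is neglected. Its cost is the expected *reciprocal* of a posterior probability [24], [25, Ch. 36]. The next lemma bounds this quantity uniformly over all laws.

**Lemma 1.** *Let the rewards be i.i.d. from any law $P$ on $\mathbb R$. Let $p_q$ be the conditional probability, given $q$ rewards, that $P\in B$. Then*
$$\mathbb E[1/p_q]\le1+\frac1{2q^2},\qquad\text{and hence}\qquad\sum_{q\ge1}\mathbb E[1/p_q-1]<1.$$

The second error is that an inferior arm receives a high index. The next lemma shows that widening the band leaves the large-deviation cost of this error essentially intact.

**Lemma 2.** *Let $m$ be an integer with $1\le m\le q+1$. There is an a.s. finite random variable $\mathcal E$, a function of $W$ alone, with the following properties.*

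*(a) For every $Q\in B$ there are laws $P',Q'$ such that $P'$ is within distance $2/m$ of the empirical law, $d(Q',Q)\le r_q$, and $I(P',Q')\le\mathcal E$.*

*(b) $\mathbb P\big((q+1)\mathcal E\ge(\sqrt x+\sqrt m)^2\big)\le e^{-x}$ for all $x\ge0$.*

The finite-time bound allows inferior arms to lie outside the model. For arbitrary laws $\nu_1,\dots,\nu_K$ and $u\in\mathbb R$, let $\mathcal O=\{k:\nu_k\in\mathcal P,\ U(\nu_k)=u\}$. For $\delta\in(0,1]$, call the environment *$(u,\delta)$-separated* if $\mathcal O\neq\emptyset$ and there is $v<u$ with $d(\nu_j,H_v)\ge\delta$ for all $j\notin\mathcal O$. By Assumption 1, every $\nu\in\mathcal P^K$ is $(u^*,\delta)$-separated for some $\delta$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every model, every criterion and every $(u,\delta)$-separated environment, `DBTS` satisfies*
$$\mathbb E[s_{i,n}]\le\frac{\big(\sqrt{\log n}+\sqrt{5/\varepsilon}\big)^2}{\mathcal K^\varepsilon(\nu_i,u)}+C\left(\frac{\log(2/\varepsilon)}{\varepsilon^2}+\frac{K\log(2K/\delta)}{\delta^2}\right)\tag{5}$$
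*for all $i\notin\mathcal O$, $n\ge1$ and $\varepsilon\in(0,1]$. Moreover,*
$$\mathbb E[s_{i,n}]\le C\delta^{-2}\log(2n),\tag{6}$$
*and (6) needs the distance condition only for $j=i$.*

### A. Proof Sketch of Theorem 2

Full proofs are in Appendices B and C.

- **Underestimation.** After a quantile transform, the data and the draw $W$ are independent uniform points of one simplex. The true law lies in the band if these points are close. We partition the simplex into cells of small diameter. The Brunn–Minkowski inequality shows that the neighborhood of an atypical cell has far more volume than the cell itself. This gain outweighs the number of cells.
- **Overestimation.** Once the empirical law of arm $i$ is accurate, an index above $u$ requires $\mathcal E\ge\mathcal K^\varepsilon$. After about $\log n/\mathcal K^\varepsilon$ pulls, this has probability at most $1/n$.
- **Ties.** An index equal to $u$ loses a tie against the most-pulled arm, which is almost always optimal. For this reason no continuity of $\mathcal K$ in $u$ is needed.

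**Remark 2.** Suppose that $U$ is $\ell$-Lipschitz for $d$, and let $\Delta_i=u^*-U(\nu_i)$. Then (6) applies with $\delta=\Delta_i/(2\ell)$. Splitting the arms at the gap $\ell\sqrt{K\log(2n)/n}$ gives the worst-case bound $\sum_i\Delta_i\mathbb E[s_{i,n}]\le C\ell\sqrt{Kn\log(2n)}$.

## VI. Model-Specific Lower Bound and Exact Optimality

Let $\nu^{i\to P}$ be the environment $\nu$ with the law of arm $i$ replaced by $P$. The change-of-measure argument of [2], [3] does not require $P$ to belong to the model.

**Lemma 3.** *Let $\pi$ be consistent, $\nu\in\mathcal P^K$ and $i\in[K]$, and let $P$ be any law. If $0<c<1/\mathcal K(P,u^*)$, then $\mathbb P(s_{i,n}>c\log n)\to1$ under $\nu^{i\to P}$.*

For a suboptimal arm $i$, define the *local exploration constant* of a policy by
$$\mathcal C_i(\pi,\nu)=\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{d(P,\nu_i)\le\eta}\frac{\mathbb E_{\nu^{i\to P}}[s_{i,n}]}{\log n}.$$
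As in local asymptotic minimax estimation, it requires a guarantee to survive arbitrarily small perturbations. The following is our main general result.

**Theorem 3.** *For every model $\mathcal P$ and every criterion satisfying Assumption 1, `DBTS` is consistent. For every $\nu\in\mathcal P^K$ and every suboptimal arm $i$,*
$$\mathcal C_i(\mathtt{DBTS},\nu)=\min_{\pi\ \mathrm{consistent}}\mathcal C_i(\pi,\nu)=\frac1{\underline{\mathcal K}(\nu_i,u^*)}<\infty.$$
*If $\underline{\mathcal K}(\nu_i,u^*)=\mathcal K(\nu_i,u^*)$, then under `DBTS`*
$$\frac{s_{i,n}}{\log n}\longrightarrow\frac1{\mathcal K(\nu_i,u^*)}\quad\text{in }L^1,$$
*so the Burnetas–Katehakis lower bound is attained.*

### A. Proof Sketch of Theorem 3

The bound (5) holds uniformly near $\nu_i$, and letting $\varepsilon\downarrow0$ gives the upper bound. Lemma 3, applied to the hardest laws near $\nu_i$, gives the lower bound. Appendix D contains both proofs.

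**Remark 3.** Suppose that $\mathcal P$ contains every law with a bounded density with respect to one of its members. Examples are all laws on a given set and all laws with a finite $p$th moment. Then Theorem 3 also holds when the supremum in $\mathcal C_i$ is restricted to $P\in\mathcal P$, because the hard laws built in Lemma 4 have this form.

## VII. On the Gap Between the Local and Pointwise Constants

Theorem 3 reduces pointwise optimality to the deterministic question of whether $\underline{\mathcal K}=\mathcal K$. Appendix E proves the following.

**Proposition 1.** *Let $P\in\mathcal P$ and $u>U(P)$. Then $\underline{\mathcal K}(P,u)=\mathcal K(P,u)$ in each of these cases.*

*(a) $\mathcal P$ is any set of laws on a fixed finite alphabet, or any set of nondegenerate Gaussian laws. The criterion is arbitrary.*

*(b) $\mathcal P$ is weakly closed, $\sup_{Q\in\mathcal P}\mathbb E_Q|X-\mu(Q)|<\infty$, $U$ is weakly upper semicontinuous, and $\mathcal K(P,\cdot)$ is left-continuous at $u$. The last condition excludes at most countably many $u$.*

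*(c) $\mathcal P$ consists of all $\sigma$-sub-Gaussian laws for a given $\sigma$, and $U$ is the mean.*

Case (a) includes the Gaussian model of [1]. Case (b) includes every weakly continuous criterion for rewards in $[0,1]$, with atoms allowed. In case (c), the constant attained is that of the nonparametric class itself. It can be smaller than the familiar $2\sigma^2/\Delta_i^2$.

## VIII. Distribution-Free Regret for the Sharpe Ratio

We now take $\mathcal P=\mathcal P_2$ and $U=\max(\xi,0)$. The agent knows no bound on any moment. For $u>0$ define
$$R_u(z)=\begin{cases}\dfrac z{\rho u}-\dfrac1{4\rho^2u^2}-\dfrac{L_0}\rho,&\gamma=1,\\[3mm]\dfrac{z^2}{1+\rho u^2}-\dfrac{L_0}\rho,&\gamma=\frac12.\end{cases}$$

**Theorem 4.** *This model and criterion satisfy Assumption 1. Let $\nu\in\mathcal P_2^K$ and $\xi_1=\max_j\xi_j$.*

*(a) Suppose that $\xi_1>0$ and $\xi_i<\xi_1$. Then $\underline{\mathcal K}(\nu_i,\xi_1)=\mathcal K(\nu_i,\xi_1)=\kappa_i\in(0,\infty)$, where*
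$$\kappa_i=\inf_{z>0:\ R_{\xi_1}(z)>0}\ \ \max_{\lambda\in[0,1]}\ \mathbb E_{\nu_i}\log\left(1-\lambda+\lambda\frac{(X-z)^2}{R_{\xi_1}(z)}\right).\tag{7}$$
*`DBTS` satisfies $\mathbb E[s_{i,n}]/\log n\to1/\kappa_i$, and every consistent policy has $\liminf_n\mathbb E[s_{i,n}]/\log n\ge1/\kappa_i$.*

*(b) Under the hypotheses of Theorem 1, every consistent policy $\pi$ satisfies*
$$\liminf_{n\to\infty}\frac{\mathcal R_n(\pi)}{\log n}\ \ge\ \sum_{i=2}^K\frac{\Gamma_i}{\kappa_i}\ =\ \lim_{n\to\infty}\frac{\mathcal R_n(\mathtt{DBTS})}{\log n}.$$

*(c) If $\xi_1\le0$, every consistent policy has $\mathbb E[s_{i,n}]/\log n\to\infty$ for every arm $i$.*

*The lower bounds use consistency only on environments obtained from $\nu$ by replacing one arm with a sub-Gaussian law.*

### A. Proof Sketch of Theorem 4

An SR above $u>0$ is equivalent to an *upper* bound on the second moment about some point $z$. Rare large rewards cannot help to meet such a bound, which makes $\mathcal K$ positive and lower semicontinuous. The duality of Honda and Takemura [26] then gives (7), and Theorems 1 and 3 give the regret. Appendix F contains the proof.

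**Remark 4.** Robustness to heavy tails is free at first order. At a sub-Gaussian environment, a policy that only has to be consistent for sub-Gaussian rewards of unknown scale cannot beat `DBTS`.

### B. The Role of the Radius

With $r_q=0$ the sampler may still place one Dirichlet weight anywhere it likes. This is not enough, because it cannot discard an outlier.

**Proposition 2.** *Consider the classical SR and Algorithm 1 with $r_q\equiv0$. There is an environment in $\mathcal P_2^2$ with $\xi_1>\xi_2>0$ on which $\liminf_n\mathbb E[s_{2,n}]/\sqrt n>0$.*

## IX. Conclusion

One posterior sampling rule attains the optimal local exploration constant for every reward model and every upper semicontinuous criterion. For the SR this gives matching upper and lower bounds, including the constant, without a parametric model or a known tail bound.

The results are theoretical and have three limitations. The constant in $r_q$ is conservative, and the band is uninformative for the first few hundred samples. The cost of computing the index depends on the model. Finally, we do not treat the regret of the reward stream for criteria under which a mixture of arms beats every single arm.

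## Appendix A: Proof of Theorem 1

Let $g(x)=(x,x^2)$, $m_i=\mathbb E_{\nu_i}g$ and $\Psi(a,b)=a/\phi(b-a^2)$. Let $\mathcal Y$ be the convex hull of the $m_i$. The function $\Psi$ is smooth near the compact set $\mathcal Y$, and $|\Psi(a,b)|\le|a|/\phi(0)$ on $\{b\ge a^2\}$. Hence, for all $y\in\mathcal Y$ and $y'\in\{b\ge a^2\}$,
$$|\Psi(y')-\Psi(y)-\nabla\Psi(y)\cdot(y'-y)|\le C|y'-y|^2.\tag{8}$$
For small $|y'-y|$ this is Taylor's theorem. Otherwise it follows from the linear growth of $\Psi$.

**Proof of (2).** Let $X_t$ be the reward in round $t$. Put $y=\sum_is_{i,n}m_i/n$ and $M=\sum_{t\le n}(g(X_t)-m_{\pi(t)})$. The summands are martingale differences with bounded conditional variance, so $\mathbb EM=0$ and $\mathbb E|M|^2\le Cn$. The empirical SR is $\Psi(y+M/n)$. By (8) and $\mathbb EM=0$,
$$\mathcal R_n(\pi)-\mathbb E[nf(\mathbf s_n/n)]=-\mathbb E\big[(\nabla\Psi(y)-\nabla\Psi(m_1))\cdot M\big]+O(1).$$
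Since $|\nabla\Psi(y)-\nabla\Psi(m_1)|\le CT_n/n$, the Cauchy–Schwarz inequality gives (2).

**Proof of (3).** The variance $\sigma_w^2$ of $\sum_iw_i\nu_i$ is bounded in $w$ and is at least $\sum_iw_i\sigma_i^2$. The function $\phi$ is increasing and concave, and $\xi_1>0$. Therefore
$$f(w)=\frac{\xi_1\phi(\sigma_w^2)-\sum_iw_i\mu_i}{\phi(\sigma_w^2)}\ge\frac{\sum_iw_i\phi(\sigma_i^2)(\xi_1-\xi_i)}{\phi(\sigma_w^2)}\ge c(1-w_1).$$
The mixture $(1-t)\nu_1+t\nu_i$ has variance $\sigma_1^2+t(\sigma_i^2-\sigma_1^2)+t(1-t)(\mu_i-\mu_1)^2$. Differentiating at $t=0$ gives $\Gamma_i=-\nabla\Psi(m_1)\cdot(m_i-m_1)$, and the last display shows that $\Gamma_i\ge c$. Applying (8) to the pair $m_1,y$ gives the second part of (3). ∎

## Appendix B: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

**Step 1: Reduction to a simplex.** Let $\mathsf m$ be the uniform probability measure on $\Sigma=\{0\le v_1\le\dots\le v_q\le1\}$, with the convention $v_0=0$, $v_{q+1}=1$. Generate the rewards by applying the quantile function of $P$ to i.i.d. uniform variables. Let $V\sim\mathsf m$ be the order statistics of these variables.

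Then $N(x)=\#\{j:V_j\le F_P(x)\}$, so $V_{N(x)}\le F_P(x)\le V_{N(x)+1}$. Thus $\|W-V\|_\infty\le r_q$ implies $P\in B$. It follows that $p_q\ge\beta(V)$, where
$$\beta(v)=\mathsf m\{w:\|w-v\|_\infty\le3h\},\qquad h=\sqrt{6\log(2q)/q}.$$

**Step 2: A partition of $\Sigma$.** Let $Z_j(v)=v_j-j/(q+1)$. Associate with $v$ an integer path $y$ as follows. Set $y_0=0$. For $1\le j\le q$, let $y_j$ be the integer in $[Z_j/h-1,Z_j/h+1]$ that is closest to $y_{j-1}$. Then
$$|Z_j-hy_j|\le h,\qquad y_j>y_{j-1}\Rightarrow Z_j\ge hy_j,\qquad y_j<y_{j-1}\Rightarrow Z_j\le hy_j.\tag{9}$$
Indeed, after an upward move $y_j$ is the smallest integer in the interval, and after a downward move it is the largest.

Let $\Sigma_y$ be the set of points with path $y$, and let $L(y)=\sum_j|y_j-y_{j-1}|$. The increment vector of a path with $L(y)=L$ is a sum of $L$ signed unit vectors. So there are at most $(2q)^L$ such paths.

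**Step 3: The volume of a cell.** Fix $y$ with $L=L(y)\ge1$. Group its nonzero moves into maximal runs of equal sign. Let $j_l$ be the time of the last move of run $l$, and let $j_0=0$. If run $l$ is upward, then (9) gives $Z_{j_l}\ge hy_{j_l}$ and $Z_{j_{l-1}}\le hy_{j_{l-1}}$. Hence
$$Z_{j_l}-Z_{j_{l-1}}\ge h(y_{j_l}-y_{j_{l-1}}).$$
The reverse inequality holds for downward runs.

The runs of one of the two signs account for at least $L/2$ of the variation. Let $J\subseteq\{1,\dots,q\}$ be the union of their index intervals $(j_{l-1},j_l]$. It depends only on $y$. On $\Sigma_y$, the sum $\sum_{j\in J}(v_j-v_{j-1})$ deviates from $|J|/(q+1)$ by at least $hL/2$, in a direction fixed by $y$.

The spacings are exchangeable, so under $\mathsf m$ this sum has the law of $V_k$ with $k=|J|$. We have $\mathbb P(V_k\le t)=\mathbb P(\mathrm{Bin}(q,t)\ge k)$ and $k-1\le qk/(q+1)\le k$. By Hoeffding's inequality, a one-sided deviation of $V_k$ from $k/(q+1)$ by $x$ therefore has probability at most $e^{-2qx^2}$. Thus
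$$\mathsf m(\Sigma_y)\le e^{-qh^2L^2/2}=(2q)^{-3L^2}.$$
With $a=(2q)^{-2}\le\frac14$, we obtain
$$\sum_{y\ne0}\mathsf m(\Sigma_y)^{1/L(y)}\le\sum_{L\ge1}a^L=\frac a{1-a},\qquad\text{and so}\qquad\mathsf m(\Sigma_0)\ge\frac{1-2a}{1-a}.\tag{10}$$

**Step 4: Brunn–Minkowski.** Let $v,v'\in\Sigma_y$ and $v''\in\Sigma_0$. Put $w=(1-1/L)v'+v''/L$, which lies in $\Sigma$ by convexity. By (9),
$$\|Z(w)-(1-1/L)hy\|_\infty\le h,\qquad\|Z(v)-hy\|_\infty\le h.$$
Also $\|y\|_\infty\le L$, so $\|w-v\|_\infty\le3h$. The ball defining $\beta(v)$ therefore contains $(1-1/L)\Sigma_y+(1/L)\Sigma_0$.

The Brunn–Minkowski inequality [27] states that $\mathrm{vol}((1-t)A+tA')\ge\mathrm{vol}(A)^{1-t}\mathrm{vol}(A')^t$ for nonempty Borel sets and $t\in[0,1]$. Hence, for $v\in\Sigma_y$,
$$\beta(v)\ge\mathsf m(\Sigma_y)^{1-1/L}\,\mathsf m(\Sigma_0)^{1/L}\ge\mathsf m(\Sigma_y)^{1-1/L}\,\mathsf m(\Sigma_0).$$
For $v\in\Sigma_0$ we have $\beta(v)\ge\mathsf m(\Sigma_0)$, since this cell has diameter at most $2h$. Summing over the cells of positive volume and using (10),
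$$\mathbb E\frac1{\beta(V)}\le1+\frac1{\mathsf m(\Sigma_0)}\sum_{y\ne0}\mathsf m(\Sigma_y)^{1/L(y)}\le1+\frac a{1-2a}\le1+\frac1{2q^2}.$$
Finally, $\sum_q1/(2q^2)=\pi^2/12<1$. ∎

### B. Proof of Lemma 2

Let $S=q+1$ and $k_l=\lfloor lS/m\rfloor$ for $0\le l\le m$. Put $a_l=k_l-k_{l-1}$, so that $1\le a_l\le2S/m$. With $D_l=W_{k_l}-W_{k_{l-1}}$, define
$$\mathcal E=\sum_{l=1}^m\frac{a_l}S\log\frac{a_l}{SD_l}.$$

**Part (a).** Given $Q\in B$, let $F_{Q'}(x)$ be the median of $W_{N(x)}$, $F_Q(x)$ and $W_{N(x)+1}$. This is a distribution function, and $d(Q',Q)\le r_q$.

Let $\Phi$ be the piecewise linear distribution function on $[0,1]$ with knots $\Phi(W_{k_l})=k_l/S$. Its KL divergence from the uniform law is $\mathcal E$. Set $F_{P'}=\Phi\circ F_{Q'}$. The quantile function of $Q'$ maps the law $\Phi$ to $P'$ and the uniform law to $Q'$. By data processing, $I(P',Q')\le\mathcal E$.

For each $x$, choose $l$ with $k_{l-1}\le N(x)<k_l$. Both $F_{P'}(x)$ and $N(x)/q$ lie in $[k_{l-1}/S,k_l/S]$, so they differ by at most $2/m$.

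**Part (b).** Write $D_l=G_l/\sum_jG_j$ with independent $G_l\sim\mathrm{Gamma}(a_l,1)$. The inequality $\log t\le t-1$ at $t=\sum_jG_j/S$ gives
$$S\mathcal E\le\sum_lY_l,\qquad Y_l=G_l-a_l-a_l\log(G_l/a_l).$$
Let $\psi(t)=\Gamma(t+1)e^tt^{-t}$, where $\Gamma(\cdot)$ is Euler's gamma function. This function is nondecreasing, because log-convexity of $\Gamma$ gives $(\log\Gamma)'(t+1)\ge\log t$. Direct integration shows that, for $\lambda\in[0,1)$,
$$\mathbb Ee^{\lambda Y_l}=\frac{\psi((1-\lambda)a_l)}{(1-\lambda)\psi(a_l)}\le\frac1{1-\lambda}.$$
Take $\lambda=\sqrt x/(\sqrt x+\sqrt m)$. By Markov's inequality, the probability in (b) is at most
$$\exp\Big(-x-\sqrt{xm}+m\log\big(1+\sqrt{x/m}\big)\Big)\le e^{-x}.\qquad∎$$

## Appendix C: Proof of Theorem 2

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [28]: $\mathbb P(d(\hat\nu_{j,q},\nu_j)>x)\le2e^{-2qx^2}$ for every law $\nu_j$. Throughout, $t>K$. The *leader* in round $t$ is the arm that comes first in the tie-breaking order.

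**Step 1: Underestimation.** For $k\in\mathcal O$, let $E_{k,t}$ be the event that arm $k$ would be pulled in round $t$ if its index were replaced by $u$. Let
$$A_k=\sum_t\mathbb I(E_{k,t},\ \pi(t)\ne k).$$
Condition on the history $\mathcal H_{t-1}$, and let $q=s_{k,t-1}$. Then $E_{k,t}$ is independent of $B_{k,t}$. With conditional probability $p_q$ the band contains $\nu_k$, and in that case $\theta_{k,t}\ge u$. Therefore
$$\mathbb P(E_{k,t},\pi(t)\ne k\mid\mathcal H_{t-1})\le(1-p_q)\,\mathbb P(E_{k,t}\mid\mathcal H_{t-1})\le\Big(\frac1{p_q}-1\Big)\mathbb P(\pi(t)=k\mid\mathcal H_{t-1}).$$
This comparison is due to [24]. Arm $k$ is pulled at most once at each sample size, so Lemma 1 gives $\mathbb EA_k\le1$. Note that a round in which the pulled arm lies outside $\mathcal O$ and has index below $u$ is counted in every $A_k$.

**Step 2: A coarse bound.** Let $D$ be the Kolmogorov distance between the uniform law and the empirical law of $W_1,\dots,W_q$. For $0\le N\le q$ we have $W_N\ge N/q-D$ and $W_{N+1}\le N/q+D$. So every law in the band is within $r_q+D$ of the empirical law of the rewards.

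If $j\notin\mathcal O$ and $\theta_{j,t}\ge u$, then the band meets $H_v$, which is at distance at least $\delta$ from $\nu_j$. Two applications of DKW give
$$\mathbb P(\theta_{j,t}\ge u,\ s_{j,t-1}=q)\le4e^{-2q\delta^2/9}\qquad\text{whenever }r_q<\delta/3.\tag{11}$$
For $C\delta^{-2}\log(2n)\le q\le n$, the condition holds and the bound is at most $n^{-2}$. Summing over $t,q\le n$ and adding Step 1 proves (6).

**Step 3: The leader is optimal.** Fix $k\in\mathcal O$ and $t\ge4K$. Suppose that the leader is $j\notin\mathcal O$. It has at least $(t-1)/K\ge1+t/(2K)$ pulls. Hence either $A_k\ge t/(4K)$, or arm $j$ has been pulled at least $t/(4K)$ times with index at least $u$. In the second case, one such pull took place at a sample size $q\ge t/(4K)$.

Let $t\ge CK\delta^{-2}\log(2K/\delta)$ with $C$ large. Then (11) applies to all these $q$. A union bound over arms, rounds and sample sizes gives
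$$\mathbb P(\text{leader in round }t\notin\mathcal O)\le\mathbb P\Big(A_k\ge\frac t{4K}\Big)+4Kt^2e^{-t\delta^2/(18K)},$$
and the last term is at most $t^{-2}$. The first term sums to at most $4K\,\mathbb EA_k\le4K$. So the expected number of rounds with a leader outside $\mathcal O$ is at most $CK\delta^{-2}\log(2K/\delta)$.

**Step 4: Pulls with $\theta_{i,t}\le u$.** In such a round all indices are at most $u$. If the leader is some $k\in\mathcal O$, the round is counted in $A_k$. Otherwise it is counted in Step 3. These pulls therefore contribute at most $K+CK\delta^{-2}\log(2K/\delta)$.

**Step 5: Pulls with $\theta_{i,t}>u$.** We may assume that $\mathcal K^\varepsilon(\nu_i,u)>0$. Let $m=\lceil4/\varepsilon\rceil\le5/\varepsilon$. Choose $q_0\le C\varepsilon^{-2}\log(2/\varepsilon)$ such that $r_q\le\varepsilon$ and $q\ge m$ for all $q\ge q_0$. Put
$$q_1=(\sqrt{\log n}+\sqrt m)^2/\mathcal K^\varepsilon(\nu_i,u).$$
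We classify the pulls according to the sample size $q=s_{i,t-1}$.

- At most $q_0+q_1$ of them have $q<\max(q_0,q_1)$.
- Those with $d(\hat\nu_{i,q},\nu_i)>\varepsilon/2$ contribute at most $\sum_{q\ge1}2e^{-q\varepsilon^2/2}\le4/\varepsilon^2$ in expectation.
- For each remaining pull, the band meets $H_u$, and Lemma 2(a) gives $\mathcal E\ge\mathcal K^\varepsilon(\nu_i,u)$. This is impossible if $\mathcal K^\varepsilon=\infty$. Otherwise, since $q\ge q_1$, Lemma 2(b) bounds its conditional probability by $1/n$ in each round. These pulls contribute at most $1$.

Adding Steps 4 and 5 and the initial pull gives (5). ∎

## Appendix D: Proofs of Lemma 3 and Theorem 3

### A. Proof of Lemma 3

Choose $Q\in H_{u^*}$ and $b$ with $c\,I(P,Q)<b<1$. Let $\ell_q$ be the sum of $\log(dP/dQ)$ over the first $q$ rewards of arm $i$. Under $\nu^{i\to P}$, the strong law of large numbers gives $\mathbb P(\max_{q\le c\log n}\ell_q>b\log n)\to0$. By a change of measure and Markov's inequality,
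$$\mathbb P_{\nu^{i\to P}}\big(s_{i,n}\le c\log n,\ \ell_{s_{i,n}}\le b\log n\big)\le n^b\,\frac{\mathbb E_{\nu^{i\to Q}}[n-s_{i,n}]}{n-c\log n}.$$
Arm $i$ is the unique optimal arm of $\nu^{i\to Q}\in\mathcal P^K$, so the right side tends to zero by consistency. ∎

### B. Proof of Theorem 3

Let $\nu$ be $(u^*,\delta)$-separated. Pinsker's inequality gives $\underline{\mathcal K}(\nu_i,u^*)\ge2\delta^2>0$, and (6) gives consistency.

Let $d(P,\nu_i)\le\varepsilon\le\delta/2$. Then $\nu^{i\to P}$ is $(u^*,\delta/2)$-separated, and $\mathcal K^\varepsilon(P,u^*)\ge\mathcal K^{2\varepsilon}(\nu_i,u^*)$. By (5),
$$\mathcal C_i(\mathtt{DBTS},\nu)\le1/\mathcal K^{2\varepsilon}(\nu_i,u^*).$$
By Lemma 4, the right side tends to $1/\underline{\mathcal K}(\nu_i,u^*)$ as $\varepsilon\downarrow0$.

Conversely, let $\pi$ be consistent. Lemma 3 gives $\liminf_n\mathbb E_{\nu^{i\to P}}[s_{i,n}]/\log n\ge1/\mathcal K(P,u^*)$ for every $P$. Hence $\mathcal C_i(\pi,\nu)\ge1/\underline{\mathcal K}(\nu_i,u^*)$.

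Finally, suppose that $\underline{\mathcal K}=\mathcal K$ at $(\nu_i,u^*)$. Put $Y_n=s_{i,n}/\log n$ and $c=1/\mathcal K(\nu_i,u^*)$. Under `DBTS` we have $\limsup\mathbb EY_n\le c$, while Lemma 3 gives $\mathbb E(c-Y_n)_+\to0$. Therefore
$$\mathbb E|Y_n-c|=\mathbb EY_n-c+2\,\mathbb E(c-Y_n)_+\to0.\qquad∎$$

## Appendix E: Proof of Proposition 1

We always have $\underline{\mathcal K}\le\mathcal K$, so we may assume that $\underline{\mathcal K}(P,u)<\infty$. Take $Q_k\to Q$ from Lemma 5. It suffices to show that $\mathcal K(P,u)\le I(P,Q)$.

**(a)** On a finite alphabet, $I(P,\cdot)$ is continuous with values in $[0,\infty]$, so $I(P,Q_k)\to I(P,Q)$. A limit of Gaussian laws is a nondegenerate Gaussian, a point mass, or a law on $\{\pm\infty\}$. Since $I(P,Q)<\infty$, only the first case is possible. The parameters then converge, and again $I(P,Q_k)\to I(P,Q)$.

**(b)** If the means of the $Q_k$ were unbounded, the moment condition would force $Q(\mathbb R)=0$, contradicting $I(P,Q)<\infty$. So the sequence is tight, $Q\in\mathcal P$ and $U(Q)\ge u$. Hence $\mathcal K(P,v)\le I(P,Q)$ for all $v<u$, and we let $v\uparrow u$. The function $\mathcal K(P,\cdot)$ is monotone, so it has at most countably many discontinuities.

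**(c)** This class has bounded variance. The mean is therefore weakly continuous on it, and Fatou's lemma shows that it is weakly closed. As in (b), $Q\in\mathcal P$ and $\mu(Q)\ge u$. The law $Q$ is not a point mass, because $P\ll Q$ and $P\ne Q$.

Take $Q_\eta$ from Lemma 6 with $p=4$, and move its added atom from $b$ to $b'$. For the resulting law let
$$\chi(\lambda,b')=2\lambda^{-2}\log\mathbb Ee^{\lambda(X-\mathbb EX)},$$
extended by the variance at $\lambda=0$. This function is jointly continuous. Because of the factor $e^{-\eta x^4}$, it tends to zero as $|\lambda|\to\infty$, uniformly for $b'$ near $b$.

By Lemma 6, $\chi(\lambda,b)<\sigma^2$ for all $\lambda$. By compactness, the same holds for some $b'>b$. The corresponding law lies in $H_u$, so $\mathcal K(P,u)\le I(P,Q)+\eta\,\mathbb E_P(1+X^4)$. Let $\eta\downarrow0$. ∎

## Appendix F: Proofs of Theorem 4 and Proposition 2

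### A. Semicontinuity

Fix $P\in\mathcal P_2$ and $u>\max(\xi(P),0)$. We claim that
$$0<\underline{\mathcal K}(P,u)=\mathcal K(P,u)<\infty.\tag{12}$$
Write $P_{t,x}=(1-t)P+t\delta_x$, so that $I(P,P_{t,x})\le-\log(1-t)$. For $x>u\phi(0)$ and $t$ close to $1$, this law lies in $H_u$. So $\mathcal K(P,u)<\infty$.

Take $Q_k\to Q$ from Lemma 5. It suffices to show that $I(P,Q)>0$ and $I(P,Q)\ge\mathcal K(P,u)$. Recall that $\mu(Q_k)>u\phi(\sigma^2(Q_k))$. After passing to a subsequence, one of two cases holds.

*Case 1: $\mu(Q_k)$ is bounded.* Then the variances are bounded. So $Q$ is a law on $\mathbb R$ with $\mu(Q)=\lim\mu(Q_k)$ and $\sigma^2(Q)\le\liminf\sigma^2(Q_k)$. It is nondegenerate because $P\ll Q$, and hence $\xi(Q)\ge u$. In particular $Q\ne P$ and $I(P,Q)>0$.

The law $Q_\eta$ of Lemma 6 with $p=2$ has the same positive mean and a strictly smaller variance. It therefore lies in $H_u$. Letting $\eta\downarrow0$ gives $\mathcal K(P,u)\le I(P,Q)$.

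*Case 2: $\mu(Q_k)\to\infty$.* For fixed $x$ and large $k$, Cantelli's inequality gives
$$F_{Q_k}(x)\le\frac{\sigma^2(Q_k)}{\sigma^2(Q_k)+(\mu(Q_k)-x)^2}.$$
If $\gamma=1$, then $\sigma^2(Q_k)\le\mu(Q_k)/(\rho u)$, so $Q(\mathbb R)=0$. This contradicts $I(P,Q)<\infty$.

If $\gamma=\frac12$, then $\sigma^2(Q_k)\le\mu(Q_k)^2/(\rho u^2)$. So $Q(\mathbb R)\le1/(1+\rho u^2)$ and $I(P,Q)\ge\log(1+\rho u^2)>0$. On the other hand, $\xi(P_{t,x})\to\sqrt{t/(\rho(1-t))}$ as $x\to\infty$. This limit exceeds $u$ whenever $1/(1-t)>1+\rho u^2$. Thus $\mathcal K(P,u)\le\log(1+\rho u^2)\le I(P,Q)$.

This proves (12). Positivity of $\underline{\mathcal K}(P,u)$ implies $d(P,H_u)>0$. Since $u>U(P)$ was arbitrary, Assumption 1 holds.

### B. The Dual Formula

For $u>0$ and $Q\in\mathcal P_2$,
$$\xi(Q)>u\iff\mathbb E_Q(X-z)^2<R_u(z)\ \text{ for some }z>0.\tag{13}$$
Indeed, the inequality on the right reads $\sigma^2<R_u(z)-(\mu-z)^2$. If $\mu\le0$, the last expression is negative for all $z>0$. If $\mu>0$, its maximum is as follows.

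- For $\gamma=1$ it is $\mu/(\rho u)-L_0/\rho$, attained at $z=\mu+1/(2\rho u)$.
- For $\gamma=\frac12$ it is $\mu^2/(\rho u^2)-L_0/\rho$, attained at $z=\mu(1+1/(\rho u^2))$.

This proves (13). Now fix $z>0$ with $R_u(z)>0$, and let $Y=(X-z)^2/R_u(z)$. It remains to show that
$$\inf\{I(P,Q):Q\in\mathcal P_2,\ \mathbb E_QY<1\}=\max_{\lambda\in[0,1]}\mathbb E_P\log(1-\lambda+\lambda Y).$$
We include the short argument for this form of the duality in [26]. For feasible $Q$, Jensen's inequality gives
$$\mathbb E_P\log(1-\lambda+\lambda Y)\le I(P,Q)+\log\mathbb E_Q(1-\lambda+\lambda Y)\le I(P,Q).$$
Conversely, the objective is upper semicontinuous in $\lambda$, so it has a maximizer. Let $G=1-\lambda+\lambda Y$ at that maximizer; then $G>0$ $P$-a.s. The one-sided derivatives toward $\lambda=0$ and $\lambda=1$, with Fatou's lemma, give $\mathbb E_P[1/G]\le1$ and $\mathbb E_P[Y/G]\le1$.

Complete the measure $(1-\eta)G^{-1}P$ to a probability law $Q$ by an atom at $z$. Then $Q$ is feasible and $I(P,Q)\le\mathbb E_P\log G-\log(1-\eta)$. Letting $\eta\downarrow0$ proves (7). Part (a) now follows from (12), Theorem 3 and Lemma 3.

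### C. The Regret

**Upper bound in (b).** Under `DBTS`, $T_n/\log n\to\bar c=\sum_{i\ge2}1/\kappa_i$ in $L^1$. Since $T_n\le n$,
$$\frac{\mathbb E[T_n^2]}n\le\frac{2(\bar c\log n)^2}n+2\,\mathbb E(T_n-\bar c\log n)_+=o(\log n).$$
By (2) and (3), $\mathcal R_n=\sum_{i\ge2}\Gamma_i\mathbb E[s_{i,n}]+o(\log n)$. This gives the stated limit.

**Lower bound in (b).** Let $\pi$ be consistent, and fix $0<c_i<1/\kappa_i$. By Lemma 3, with probability tending to one, $s_{i,n}\ge c_i\log n$ for all $i\ge2$. On this event, apply (3) separately when $T_n>\sqrt n$ and when $T_n\le\sqrt n$. This gives
$$nf(\mathbf s_n/n)\ge\min\Big(c\sqrt n,\ \sum_{i\ge2}\Gamma_ic_i\log n-C\Big).$$
Since $f\ge0$, the quantity $\tilde{\mathcal R}_n=\mathbb E[nf(\mathbf s_n/n)]$ satisfies $\liminf\tilde{\mathcal R}_n/\log n\ge\sum_{i\ge2}\Gamma_i/\kappa_i$. Also $\mathbb E[T_n^2]/n\le\mathbb ET_n\le\tilde{\mathcal R}_n/c$. So (2) gives $\mathcal R_n(\pi)=(1+o(1))\tilde{\mathcal R}_n$.

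**Part (c).** Here $u^*=0$. For every $t\in(0,1)$, the law $(1-t)\nu_i+t\delta_x$ has a positive mean when $x$ is large. Hence $\mathcal K(\nu_i,0)=0$, and Lemma 3 applies with every $c$.

**Sub-Gaussian alternatives.** Let $u\ge0$ and $Q\in H_u$. The sub-Gaussian law $Q_\eta$ of Lemma 6 with $p=2$ also lies in $H_u$, and $I(\nu_i,Q_\eta)\le I(\nu_i,Q)+O(\eta)$. It can therefore replace $Q$ in the proof of Lemma 3. ∎

### D. Proof of Proposition 2

Let arm 2 be uniform on $[1,2]$. Let arm 1 pay $8-Y$, where $\mathbb P(Y>y)=y^{-3}$ for $y\ge1$. Then $\xi_1=13/\sqrt3>\xi_2=3\sqrt3$. The band of arm 2 a.s. contains a nondegenerate law on $[1,2]$, so its index is always at least $2$.

It suffices to treat $n$ divisible by $4$. Call a reward below $-64\sqrt n$ an outlier. Suppose that arm 1 has produced one before a round $t\le n$. With conditional probability at least $3/8$, its draw has $W_1\ge1/(8n)$ and $W_q\ge1/2$. Every $Q$ in the band then satisfies $F_Q(-64\sqrt n)\ge1/(8n)$ and $F_Q(8)\ge1/2$.

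Treating $\beta\le1/32$ and $\beta>1/32$ separately, we get $\mathbb E_Q(1-\beta X)^2\ge9/32$ for all $\beta>0$. If $\mu(Q)>0$, the minimum over $\beta$ equals $1/(1+\xi(Q)^2)$. So the index of arm 1 is at most $\sqrt{23}/3<2$, and arm 2 is pulled.

With probability of order $n^{-1/2}$, one of the first $n/4$ rewards of arm 1 is an outlier. In that case, by round $n/2$, either arm 2 has at least $n/4$ pulls (event $E_1$) or an outlier has been observed (event $E_2$). Therefore, for some $c>0$ and all large $n$,
$$\mathbb E[s_{2,n}]\ge\frac n4\,\mathbb P(E_1)+\frac{3n}{16}\,\mathbb P(E_2)\ge c\sqrt n.\qquad∎$$

## Appendix G: Auxiliary Technical Lemmas

**Lemma 4.** *For every law $P$ and every $u$, $\lim_{\varepsilon\downarrow0}\mathcal K^\varepsilon(P,u)=\underline{\mathcal K}(P,u)$.*

*Proof.* The limit $\kappa$ exists by monotonicity. Taking $Q'=Q$ shows that $\kappa\le\underline{\mathcal K}$. Suppose that $\kappa<\infty$. Choose $P_k$, $Q_k'$ and $Q_k\in H_u$ with $d(P_k,P)\to0$, $d(Q_k',Q_k)\to0$ and $I(P_k,Q_k')\to\kappa$.

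Fix $\eta>0$. Partition $\mathbb R$ into finitely many intervals $A$, each of which is a single point or has $P(A)\le\eta$. Along a subsequence, $Q_k(A)$ and $Q_k'(A)$ have a common limit $p_A$ for each $A$. Data processing and lower semicontinuity of KL on a finite set give
$$\sum_AP(A)\log\frac{P(A)}{p_A}\le\kappa.$$
In particular, $p_A>0$ whenever $P(A)>0$. For large $k$ we may therefore define
$$\tilde P_k=\sum_{A:P(A)>0}P(A)\,Q_k(\cdot\mid A).$$
This law has a bounded density with respect to $Q_k$, and $d(\tilde P_k,P)\le\eta$. Moreover, $I(\tilde P_k,Q_k)=\sum_AP(A)\log(P(A)/Q_k(A))$ converges to a limit of at most $\kappa$. Since $\eta$ was arbitrary, $\underline{\mathcal K}(P,u)\le\kappa$. ∎

**Lemma 5.** *If $\underline{\mathcal K}(P,u)<\infty$, there are $Q_k\in H_u$ converging weakly on $[-\infty,\infty]$ to a law $Q$ with $I(P,Q)\le\underline{\mathcal K}(P,u)$.*

*Proof.* Choose $P_k$ and $Q_k\in H_u$ with $d(P_k,P)\to0$ and $I(P_k,Q_k)\to\underline{\mathcal K}(P,u)$. The laws on $[-\infty,\infty]$ form a weakly compact set, so a subsequence of $(Q_k)$ converges. The claim follows because KL is jointly weakly lower semicontinuous [29, Lemma 1.4.3]. ∎

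**Lemma 6.** *Let $Q\in\mathcal P_2$, $p\in\{2,4\}$, $\eta>0$ and $\omega(x)=e^{-\eta(1+x^p)}$. Let $a$ and $b$ be the mass and the barycenter of $(1-\omega)Q$, and put $Q_\eta=\omega Q+a\delta_b$.*

*Then $Q_\eta\in\mathcal P_2$ is sub-Gaussian and has the same mean as $Q$. It gives a strictly smaller expectation than $Q$ to every strictly convex $Q$-integrable function. For every law $P$,*
$$I(P,Q_\eta)\le I(P,Q)+\eta\,\mathbb E_P(1+X^p),$$
*and this inequality remains true if the added atom is moved.*

*Proof.* Since $0<\omega<1$, both $\omega Q$ and $(1-\omega)Q$ are nondegenerate. Replacing the second by an atom at its barycenter preserves the mean, and strict Jensen gives the claim about convex functions. The factor $\omega$ makes the tails sub-Gaussian. The last inequality follows from $Q_\eta\ge\omega Q$, which holds wherever the atom is placed. ∎
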